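# Exact Rates, Limit Laws and Confidence Regions for Accelerated Proximal Gradient Methods with Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic behavior of proximal gradient methods, with or without Nesterov acceleration, whose sample sizes adapt to the gradient mapping. For strongly convex composite problems whose critical cone contains a line, the error has an exact exponential rate, and its *logarithm* obeys a central limit theorem with positive variance. Hence no deterministic rescaling of the error has a nonzero limit, and a recently stated geometric central limit theorem is degenerate for the smallest admissible sample sizes. Multiplied by the square root of the number of samples used, the error converges to a heavy-tailed law, whose critical moment we identify. This law yields asymptotically exact confidence regions from one run, without estimating any matrix. Strict complementarity is not assumed.

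## 1. Introduction

Many problems in simulation and statistical learning minimize the sum of a smooth expectation and a nonsmooth regularizer or constraint. The proximal gradient method and its accelerated form (Nesterov 2013) apply once the gradient is replaced by a sample average. The user must then choose the sample sizes and assess the accuracy of the result.

For *deterministic sampling strategies*, both questions are well understood. Geometrically growing samples preserve linear convergence (Friedlander and Schmidt 2012). Pasupathy et al. (2018) identify the growth rates at which the squared error is inversely proportional to the total sample size. For smooth problems, Lei and Shanbhag (2024) show that the geometrically rescaled error is asymptotically normal and derive confidence regions.

*Adaptive sampling strategies* instead keep the gradient noise proportional to a measure of stationarity (Byrd et al. 2012, Hashemi et al. 2014, Bollapragada et al. 2018, Xie et al. 2024). Their theory consists mainly of upper bounds. Recent examples are the bounds of Jastrzębski (2026) for an implementable rule, and those of Ji and Lan (2026) for batches that adapt to local smoothness and variance.

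Zhu, Huang and Chen (2025) raise the distributional question. For their accelerated method adaNAPG, they state that $\rho^{-n/2}(x_n-x^\star)$ is asymptotically normal, where $\rho$ is the rate in their mean-square bound. Their theorem assumes that the rescaled noise covariance converges, and it allows a singular limit. They propose it as a basis for inference and leave open how to construct confidence regions efficiently when the dimension is large.

We show that the limit theory of adaptive sampling differs in kind from that of deterministic sampling. The noise is proportional to the current error, so it acts multiplicatively. Our contributions are as follows.

1. **Exact rate.** The error decays like $e^{-\lambda n}$ for a Lyapunov exponent $\lambda$, whose sign decides local linear convergence. If the critical cone contains no line, the exact tests converge superlinearly instead.
2. **Fluctuations.** The logarithm of the error is asymptotically normal, with variance of exact order $n$. Thus no deterministic normalization gives a nonzero limit, even for a quadratic objective with Gaussian noise.
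3. **The limit law.** If $\Gamma_n$ is the total sample size, then $\sqrt{\Gamma_n}(x_n-x^\star)$ converges in distribution. The limit is never normal, and we determine the order at which its moments become infinite.
4. **Inference.** The earlier iterates of a run reproduce this limit law. They therefore calibrate confidence regions for the last iterate at a cost linear in the dimension.

Separating a homogeneous recursion into its direction and its logarithmic norm goes back to random matrix products (Furstenberg 1963, Le Page 1982). Auger and Hansen (2016) and Touré et al. (2023) use this idea for evolution strategies on scaling-invariant functions. Heavy tails from multiplicative noise are due to Kesten (1973) and are known for constant-step stochastic gradient descent (Gürbüzbalaban et al. 2021). In our setting the recursion is homogeneous only in the limit, the limit can be nonlinear, the noise can be discrete, and its level can be arbitrarily small relative to the error. Our main tool is an anti-concentration inequality derived from the monotonicity of the proximal map.

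Section 2 describes the problem and the sampling rules. Section 3 gives the exact rates, Section 4 the limit laws and confidence regions, and Section 5 concludes. The proofs are in Appendices A and B.

## 2. Problem Formulation

We consider

$$
\min_{x\in\mathbb R^d}\ F(x):=f(x)+h(x), \tag{1}
$$

where $\nabla f(x)$ is observed through independent samples $g(x,\xi)$.

**Assumption 1.** The function $f$ is $\mu$-strongly convex, with $\mu>0$, and has an $L$-Lipschitz gradient. The function $h$ is proper, closed and convex.

Let $x^\star$ be the solution of (1), and let $\Sigma(x)$ be the covariance matrix of $g(x,\xi)$.

**Assumption 2.** For all $x$, $\mathbb E g(x,\xi)=\nabla f(x)$ and $\operatorname{tr}\Sigma(x)\le\sigma^2$. The moments $\mathbb E\|g(x,\xi)\|^3$ are bounded near $x^\star$, and $\Sigma:=\Sigma(x^\star)$ is positive definite.

Fix a step size $\alpha\in(0,1/L]$. The gradient mapping

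$$
G_\alpha(y)=\alpha^{-1}\big[y-\operatorname{prox}_{\alpha h}(y-\alpha\nabla f(y))\big]
$$

vanishes only at $x^\star$.

**Assumption 3.** There are $\gamma\in(0,1/3]$, a matrix $H$ and a positively homogeneous map $D$ such that, as $u\to0$,

$$
\begin{aligned}
\nabla f(x^\star+u)&=\nabla f(x^\star)+Hu+O(\|u\|^{1+\gamma}),\\
\Sigma(x^\star+u)&=\Sigma+O(\|u\|^{\gamma}),\\
\operatorname{prox}_{\alpha h}(x^\star-\alpha\nabla f(x^\star)+u)&=x^\star+D(u)+O(\|u\|^{1+\gamma}).
\end{aligned}
$$

The last expansion holds for every semialgebraic convex $h$ (see Bolte et al. 2009). This covers the $\ell_1$, group and nuclear norms, as well as polyhedral and semidefinite constraints. The map $D$ inherits monotonicity and nonexpansiveness from the proximal map. It need not be linear.

**Definition 1.** Let $\mathcal K$ be the convex hull of $D(\mathbb R^d)$. The problem is *flat* if $\mathcal K$ contains a line through the origin. It is *pointed* if the closure of $\mathcal K$ contains no such line.

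The two cases are exhaustive when $\mathcal K$ is closed. For polyhedral $h$, the map $D$ is the projection onto the critical cone $\{u:F'(x^\star;u)=0\}$, and $\mathcal K$ is that cone. Thus the problem is flat if $h=0$, if $h$ is an $\ell_1$ penalty and $x^\star\ne0$, or if $h$ is the indicator of a polyhedron and $x^\star$ is not a vertex.

### 2.1. Adaptive Sampling Scheme

> **Algorithm 1.** Choose $y_0=x_0\in\operatorname{dom}h$ and $\beta\in[0,1)$. For $n=0,1,\dots$:
>
> 1. Choose $K_n$ by Rule E or Rule P below.
> 2. Let $\hat\nabla f(y_n)$ be the average of $K_n$ fresh samples at $y_n$.
> 3. Set $x_{n+1}=\operatorname{prox}_{\alpha h}(y_n-\alpha\hat\nabla f(y_n))$ and $y_{n+1}=x_{n+1}+\beta(x_{n+1}-x_n)$.

Write $\hat G_n=(y_n-x_{n+1})/\alpha$ and $\Gamma_n=\sum_{i<n}K_i$.

**Rule E (exact tests).** Let $K_n$ be the smallest positive integer with $v(y_n)\le K_n\|G_\alpha(y_n)\|^2$, and put $r_n=K_n^{-1/2}$. Here either

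$$
v(y)=\frac{\operatorname{tr}\Sigma(y)}{\eta^2}
\qquad\text{or}\qquad
v(y)=\max\Big\{\frac{e^\top\Sigma(y)e}{\theta^2},\ \frac{\operatorname{tr}\Sigma(y)-e^\top\Sigma(y)e}{\nu^2}\Big\}.
$$

The tolerances are positive, and $e=\nabla f(y)/\|\nabla f(y)\|$, or a fixed unit vector if the gradient vanishes. In the second case we put $\eta^2=\theta^2+\nu^2$. If $y_n=x^\star$, no finite sample passes, and we set $K_n=\infty$ and $\hat\nabla f(y_n)=\nabla f(y_n)$.

The first choice is the norm test. The second is the pair of tests of Bollapragada et al. (2018), in the composite form of Zhu et al. (2025). With $\alpha=[L(1+\eta^2)]^{-1}$ and $\beta=(1-\sqrt{\alpha\mu})/(1+\sqrt{\alpha\mu})$, it gives strongly convex adaNAPG with the smallest admissible sample sizes.

**Rule P (previous batch).** Given $r_0>0$, $b>0$ and $\omega\in(0,1)$, let

$$
K_n=\lceil r_n^{-2}\rceil,\qquad r_{n+1}^2=\omega r_n^2+\|\hat G_n\|^2/b^2 .
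$$

This is the rule of Jastrzębski (2026), applied to the sample gradient mapping. It uses only observed quantities.

Under either rule, the *state* $s_n=(x_n-x^\star,\ y_n-x^\star,\ r_n)$ is a Markov chain.

### 2.2. The Tangent Chain

Put $A=I-\alpha H$, so that $\|A\|\le1-\alpha\mu$. Obtain $v_0(y)$ from $v$ by replacing $\Sigma(y)$ with $\Sigma$, and $e$ with the direction of $\nabla f(x^\star)$, or of $Hy$ if $\nabla f(x^\star)=0$. Define

$$
\varrho(y)=\frac{\|y-D(Ay)\|}{\alpha\sqrt{v_0(y)}},\qquad \varrho(0)=0 .
$$

This function is Lipschitz and positively homogeneous, and it lies between two positive multiples of $\|y\|$.

Let $Z_k$ be independent standard normal vectors. The *tangent chain* $S_k=(X_k,Y_k,R_k)$ is

$$
\begin{gathered}
U_k=AY_k-\alpha R_k\Sigma^{1/2}Z_k,\qquad X_{k+1}=D(U_k),\qquad Y_{k+1}=X_{k+1}+\beta(X_{k+1}-X_k),\\
R_{k+1}=\begin{cases}\varrho(Y_{k+1})&\text{under Rule E},\\ \big(\omega R_k^2+\|Y_k-X_{k+1}\|^2/(\alpha b)^2\big)^{1/2}&\text{under Rule P}.\end{cases}
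\end{gathered} \tag{2}
$$

It preserves the closed cone $\mathcal S$ of triples $(x,y,r)$ with $r\ge0$, with $x=y$ if $\beta=0$, and with $r\ge\varrho(y)/2$ under Rule E. Let $\mathbb S$ be the set of unit vectors in $\mathcal S$.

By homogeneity, the direction $\Theta_k=S_k/\|S_k\|$ is itself a Markov chain. In the flat case it is well defined and has a unique invariant law $\pi$ (Lemmas 3 and 4). We set

$$
\lambda=-\mathbb E_\pi\log\|S_1\| .
$$

## 3. Complexity Analysis

We say that a run *converges linearly* if $\limsup_n n^{-1}\log\|x_n-x^\star\|<0$. Let $\mathcal E$ be the event that the run converges linearly and every $K_n$ is finite. Our limit theorems hold on $\mathcal E$ for all parameter values. The following bound, proved by a standard Lyapunov argument, gives parameters for which linear convergence is certain.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold. Let $\alpha\le1/(2L)$, $q=\sqrt{\alpha\mu}$ and $\beta=(1-q)/(1+q)$. Assume $\eta\le1/3$ under Rule E, and $\omega+4\sigma^2/b^2\le1-q$ under Rule P. Then $\mathbb E\|x_n-x^\star\|^2=O((1-q)^n)$, and almost every run converges linearly.*

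For these parameters, $\mathbb P(\mathcal E)=1$ under Rule P. Under Rule E, the event $\mathcal E$ excludes only the runs in which some $y_n$ equals $x^\star$. Those runs have probability zero if, for example, $h=0$, $x_0\ne x^\star$ and the samples have densities.

**Theorem 1 (Exact Rate).** *Suppose that Assumptions 1–3 hold.*

*(i) If the problem is flat, then $\lambda$ is finite and, almost surely on $\mathcal E$,*

$$
\frac1n\log\|x_n-x^\star\|\to-\lambda,\qquad \frac1n\log\Gamma_n\to2\lambda .
$$

*If $\lambda\le0$, then $\mathbb P(\mathcal E)=0$. If $\lambda>0$, the probability of linear convergence tends to one as $s_0\to0$.*

*(ii) If the problem is pointed and Rule E is used, then $n^{-1}\log\|x_n-x^\star\|\to-\infty$ almost surely on $\{x_n\to x^\star\}$.*

In the flat case, a run in $\mathcal E$ therefore needs $(1+o(1))\log(1/\varepsilon)/(2\lambda)$ iterations to keep its squared error below $\varepsilon$.

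## 4. Asymptotic Behavior Analysis

Throughout this section, Assumptions 1–3 hold, the problem is flat, and $\mathbb P(\mathcal E)>0$. Convergence in distribution refers to $\mathbb P_{\mathcal E}=\mathbb P(\,\cdot\mid\mathcal E)$.

**Theorem 2 (Logarithmic Central Limit Theorem).** *There is a constant $\varsigma>0$, depending only on the tangent chain, such that*

$$
\frac{\log\|x_n-x^\star\|+\lambda n}{\sqrt n}\Rightarrow\mathrm{Normal}(0,\varsigma^2).
$$

**Corollary 1.** *(i) For all deterministic $a_n>0$ and all $0<\varepsilon<M$,*

$$
\mathbb P_{\mathcal E}\{\varepsilon\le a_n\|x_n-x^\star\|\le M\}\to0 .
$$

*Thus zero is the only possible limit in distribution of $a_n(x_n-x^\star)$.*

*(ii) If $\mathbb E\|x_n-x^\star\|^2=O(\rho^n)$, then $2\lambda>\log(1/\rho)$, and $\rho^{-n/2}(x_n-x^\star)\to0$ almost surely on $\mathcal E$.*

A normal law with an atom is a point mass. So, for the smallest admissible sample sizes, the mean-square bound and the central limit theorem of Zhu et al. (2025) can hold together only with zero limiting covariance. Part (i) shows that changing $\rho$ does not help. The normalization must be random.

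Extend the tangent chain with $\Theta_0\sim\pi$ to negative times, so that $(\Theta_k,\|S_{k+1}\|/\|S_k\|)_{k\in\mathbb Z}$ is stationary and $\|S_0\|=1$. Define

$$
W=\Big(\sum_{k\ge1}R_{-k}^{-2}\Big)^{1/2}X_0,\qquad
\Lambda(p)=\limsup_{k\to\infty}\frac1k\log\mathbb E_\pi\|S_k\|^p,\qquad
p_0=\sup\{p:\mathbb E_\pi R_0^{-p}<\infty\}.
$$

**Theorem 3 (Limit Law).** *We have $0<\|W\|<\infty$ almost surely, and*

$$
\sqrt{\Gamma_n}\,(x_n-x^\star)\Rightarrow W .
$$

*The function $\Lambda$ has a unique zero $p^\star\in(0,\infty)$, and*

$$
\sup\{p:\mathbb E\|W\|^p<\infty\}=\min\{p^\star,p_0\}\in(0,\infty).
$$

*If Rule P is used or $\beta=0$, then $p_0=\infty$. If Rule E is used, $\beta>0$ and $D$ is linear, then $p_0=\operatorname{rank}D$ and $\mathbb E\|W\|^{p_0}=\infty$.*

In particular, $\|x_n-x^\star\|^2$ has exact order $\Gamma_n^{-1}$ in probability. Zhu et al. (2025) state the corresponding upper bound. Their argument uses $\Gamma_n=O_{\mathbb P}(\rho^{-n})$, which Theorem 1 and Corollary 1 rule out. Theorem 3 shows that the bound nevertheless holds under our assumptions.

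The theorem also exposes a cost of combining momentum with exact tests. The extrapolated point can pass close to $x^\star$ and trigger a very large batch. For smooth problems in one or two dimensions, $W$ then has an infinite second moment, however small the tolerances are.

**Example.** Let $f(x)=\|x\|^2/2$, $h=0$, $\Sigma=I$, $\alpha=1$ and $\beta=0$, and use the norm test. Each step multiplies $\|X_k\|^2$ by an independent copy of $Q=\eta^2\chi_d^2/d$. Hence $\lambda=-\frac12\mathbb E\log Q$ and $\varsigma^2=\frac14\operatorname{Var}\log Q$. When $\lambda>0$, the exponent $p^\star$ solves $\mathbb E Q^{p/2}=1$. Since $\varsigma^2\sim1/(2d)$ for large $d$, the spread in Theorem 2 is hard to see when $n$ is much smaller than $d$.

The law of $W$ depends on $H$, $\Sigma$ and $D$, but inference does not require estimating them. Fix a norm $\|\cdot\|_\circ$ and $\delta\in(0,1)$. Let $\hat c_n$ be the empirical $(1-\delta)$-quantile of

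$$
\sqrt{\Gamma_i}\,\|x_i-x_n\|_\circ,\qquad i=1,\dots,n .
$$

**Theorem 4 (Confidence Regions).** *The sequence $\hat c_n$ is bounded in $\mathbb P_{\mathcal E}$-probability, and*

$$
\mathbb P_{\mathcal E}\big\{\|x_n-x^\star\|_\circ\le\hat c_n/\sqrt{\Gamma_n}\big\}\to1-\delta .
$$

For the Euclidean or maximum norm, the region costs $O(nd)=O(d\log\Gamma_n)$ operations and no further samples. With Rule P and the parameters of Proposition 1, the procedure is implementable and its coverage is unconditional. The idea is related to subsampling (Politis and Romano 1994) and to almost sure central limit theorems (Brosamler 1988). The guarantee is for fixed $d$, and the quantile rests on only $n$ dependent values, so short runs may be poorly calibrated.

## 5. Conclusions

Under adaptive sampling, the error is lognormal on the scale of iterations and heavy-tailed on the scale of samples. Both laws come from one homogeneous Markov chain, which also gives the exact rate and allows a run to calibrate its own confidence region. We have not treated merely convex problems, singular noise covariances, or implementations that keep the batch size nondecreasing or enlarge a batch after inspecting it.

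## Appendix A. Proofs in Section 3

We translate so that $x^\star=0$. Let $\mathcal F_n$ be the history before the $n$th batch is drawn, with conditional expectation $\mathbb E_n$ and conditional probability $\mathbb P_n$. Put $w_n=\hat\nabla f(y_n)-\nabla f(y_n)$. The symbols $\mathbb P_s$ and $\mathbb E_s$ refer to the tangent chain started at $s$. The constants $C,c>0$ and $\kappa\in(0,1)$ may change from line to line.

Write (2) as $S_{k+1}=\Phi(S_k,Z_k)$. Then $\Phi(0,z)=0$, and

$$
\|\Phi(s,z)-\Phi(s',z)\|\le C(1+\|z\|)\|s-s'\|,\qquad \|\Phi(s,z)-\Phi(s,0)\|\le Cr\|z\|. \tag{3}
$$

### A.1. Auxiliary Lemmas

**Lemma 1 (Coupling).** *We have $\mathbb E_n\|s_{n+1}\|^2\le C\|s_n\|^2$, and $s_n\in\mathcal S$ when $\|s_n\|$ is small. For each fixed $k$, the algorithm can be coupled with a tangent chain started at $S_0=s_n$ so that*

$$
\mathbb E_n\max_{i\le k}\|s_{n+i}-S_i\|\le C_k\|s_n\|^{1+\gamma}.
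$$

*Proof.* For $t>0$ we have $0\le t-\lceil t^{-2}\rceil^{-1/2}\le\min\{t,t^3\}$. Under Rule E, Assumption 3 therefore gives, near the origin,

$$
|r_n-\varrho(y_n)|\le C\|y_n\|^{1+\gamma},\qquad r_n\le C\|y_n\|. \tag{4}
$$

Both bounds also hold away from the origin, because $r_n\le1$. The first two claims follow from (4), the formula of Rule P, nonexpansiveness and $\mathbb E_n\|w_n\|^2\le\sigma^2r_n^2$.

Next, smooth a 1-Lipschitz function by a Gaussian kernel of width $\varepsilon$. This changes it by at most $C\varepsilon$ and bounds its third derivatives by $C\varepsilon^{-2}$. Replace the summands of $\sqrt{K_n}w_n$ one at a time by normal vectors, and take $\varepsilon=K_n^{-1/6}$. For small $\|s_n\|$, this shows that the Wasserstein-1 distance between the conditional law of $\sqrt{K_n}w_n$ and $\mathrm{Normal}(0,\Sigma)$ is at most

$$
C(K_n^{-1/6}+\|y_n\|^\gamma)\le C\|s_n\|^\gamma .
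$$

Choose an optimal coupling measurably in the state (Villani 2009, Corollary 5.22). We obtain a conditionally standard normal $Z$ with $\mathbb E_n\|w_n-r_n\Sigma^{1/2}Z\|\le C\|s_n\|^{1+\gamma}$. This is trivial if $K_n=\infty$.

The expansion of the proximal map in Assumption 3 holds for all $u$, since both maps are nonexpansive. Together with the expansion of $\nabla f$ and (4), it gives

$$
\mathbb E_n\|s_{n+1}-\Phi(s_n,Z)\|\le C\|s_n\|^{1+\gamma}.
$$

When $\|s_n\|$ is not small, this holds for any coupling, because both vectors have mean norm at most $C\|s_n\|$. Repeat the construction $k$ times and drive the tangent chain by the same normal vectors. The result follows by induction from (3) and the second-moment bound. ∎

In Lemmas 2–7 the problem is flat.

**Lemma 2 (Anti-concentration).** *For every $s=(x,y,r)$ with $r>0$, every $z\in\mathbb R^d$ and every $t>0$,*

$$
\mathbb P_s\{\|X_1-z\|\le t\}\le Ct^{1/8}\|s\|^{7/8}/r .
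$$

*In particular, each level set of $D$ has Lebesgue measure zero.*

*Proof.* By homogeneity we may take $\|s\|=1$, and then $t\le1$. Put $\varepsilon=t^{1/4}$ and $B=t^{-1/8}$. We claim that

$$
\Omega=\{u:\|u\|\le B,\ \|D(u)-z\|\le t\}
$$

lies in a slab of width $CB\varepsilon$.

Suppose first that $\|z\|\le\sqrt t$, so that $\|D(u)\|\le2\varepsilon^2$ on $\Omega$. For any fixed $u'$, monotonicity and homogeneity give

$$
\langle D(u)-\varepsilon D(u'),\,u-\varepsilon u'\rangle\ge0 .
$$

Expanding and dividing by $\varepsilon$ yields $\langle D(u'),u\rangle\le C_{u'}B\varepsilon$ on $\Omega$. By flatness, there is a unit vector $e_0$ such that both $e_0$ and $-e_0$ are convex combinations of finitely many vectors $D(u')$. Hence $|\langle e_0,u\rangle|\le CB\varepsilon$ on $\Omega$.

Now suppose that $\|z\|>\sqrt t$, and let $u,u'\in\Omega$. The vector $D(u)-(1+\varepsilon)D(u')$ is within $3t$ of $-\varepsilon z$. Monotonicity at $u$ and $(1+\varepsilon)u'$ gives

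$$
\varepsilon\langle z,u-u'\rangle\le\varepsilon^2\|z\|B+9tB .
$$

Thus $\langle z/\|z\|,u-u'\rangle\le10B\varepsilon$, which proves the claim.

The normal vector $U_0$ falls in such a slab with probability at most $CB\varepsilon/r$. Also $\mathbb P_s\{\|U_0\|>B\}\le C/B$. Since $r\le1$, the lemma follows. ∎

**Lemma 3.** *Let $m(x,y,r)=\min\{\|x\|,r\}$. There is $a\in(0,1)$ such that, for all $s\in\mathbb S$ and $t>0$,*

$$
\mathbb P_s\{m(S_4)\le t\}+\mathbb P_s\{\|S_1\|\le t\}\le Ct^a .
$$

*Moreover, $\inf_{s\in\mathbb S}\mathbb P_s\{\|S_5\|>M\}>0$ for every $M$.*

*Proof.* Consider first the noiseless path, with all $Z_k=0$, and suppose $R_0=R_1=R_2=0$. Then $Y_0=Y_1=0$. Under Rule E this is immediate. Under Rule P it follows from $Y_k=D(AY_k)$ for $k=0,1$ and $\|A\|<1$. Consequently $X_1=0$ and $\beta X_0=0$, which forces $s=0$ in $\mathcal S$.

By compactness, the noiseless path therefore has $R_0+R_1+R_2\ge c$ for all $s\in\mathbb S$. Comparing it with the noisy path through (3) gives

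$$
\max_{k\le2}R_k\ge\frac{c}{1+\|Z_0\|+\|Z_1\|}. \tag{5}
$$

So $\mathbb P_s\{\max_{k\le2}R_k<\varepsilon\}\le C\varepsilon$.

We also have $R_{k+1}\ge c\|X_{k+1}-z\|$, where $z=\beta X_k/(1+\beta)$ under Rule E and $z=Y_k$ under Rule P. By Lemma 2,

$$
\mathbb P_s\{R_k\ge\varepsilon,\ m(S_{k+1})<\varepsilon^{16}\}\le C\varepsilon\qquad(k\le3).
$$

For $\varepsilon<1$, put $\varepsilon_k=\varepsilon^{16^k}$. If $\max_{k\le2}R_k\ge\varepsilon$ and $m(S_4)<\varepsilon_4$, then some $k\le3$ has $R_k\ge\varepsilon_k$ and $m(S_{k+1})<\varepsilon_{k+1}$. Therefore $\mathbb P_s\{m(S_4)<\varepsilon_4\}\le C\varepsilon$, which is the bound for $m(S_4)$.

By (3) and Markov's inequality,

$$
\mathbb P_s\{\|S_1\|\le t\}\le\mathbb P_s\{m(S_4)\le\sqrt t\}+C\sqrt t .
$$

This gives the bound for $S_1$ after decreasing $a$.

Finally, with probability at least $1/2$ we have $R_4\ge c$ and $\|S_4\|\le C$. On this event the conditional density of $U_4$ is bounded below on any fixed ball. Choose a ball inside the nonempty open set $\{u:\|D(u)\|>M\}$. ∎

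It follows that $S_k\ne0$ for all $k$, and $R_k>0$ for $k\ge4$, almost surely. It also follows that $\mathbb E_s\|S_k\|^{-p}\le C^k$ on $\mathbb S$ for each $p\in(0,a)$. In particular, $\log\|S_1\|$ has uniformly bounded moments of every order.

**Lemma 4 (Ergodicity).** *The chain $\Theta_k$ has a unique invariant law $\pi$. From every starting point, the law of $\Theta_k$ is within $C\kappa^k$ of $\pi$ in total variation. There is a Hölder function $\psi$ on the unit sphere such that, with*

$$
V(s)=\log\|s\|+\psi(s/\|s\|),\qquad \Delta=V(S_1)-V(S_0)+\lambda,
$$

*we have $\mathbb E_s\Delta=0$ on $\mathbb S$. The function $\tau(s)=\mathbb E_s\Delta^2$ is continuous on $\mathbb S$, and $\varsigma^2:=\int\tau\,d\pi>0$.*

*Proof.* **Step 1: densities.** Start from a state $s'$ with $r'>0$. The density of $(U_0,U_1,U_2)$ is a product of three normal densities, whose means and scales are continuous in $(s',u_0,u_1,u_2)$. Define it to be zero wherever a scale vanishes, including when $r'=0$. It is then lower semicontinuous. For $r'>0$ it is positive almost everywhere, because the level sets of $D$ are null.

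Under Rule E, denote this density by $\phi(s',\cdot)$. The state $S_3$ is a function of $(U_0,U_1,U_2)$ that does not depend on $s'$.

Under Rule P, the state $S_3$ is such a function of $(U_1,U_2,R_3^2)$. Write $u_0=t\vartheta$ in polar coordinates. For almost every $\vartheta$ we have $D(\vartheta)\ne0$. Then $R_3^2$ is a strictly convex quadratic in $t$, with coefficients continuous in $(s',\vartheta,u_1,u_2)$.

On the open set where $t>0$ and this quadratic has positive derivative, change variables from $t$ to $R_3^2$, and integrate out $\vartheta$. This gives a subprobability density $\phi(s',\cdot)$ dominated by the law of $(U_1,U_2,R_3^2)$. By Fatou's lemma it is lower semicontinuous in $s'$. For $r'>0$ and each $(u_1,u_2)$, it is positive at all sufficiently large values of $R_3^2$.

**Step 2: mixing.** Under either rule put $\bar\phi(s,\cdot)=\mathbb E_s\phi(S_4,\cdot)$. Since $R_4>0$ almost surely, $\bar\phi$ has the same positivity and semicontinuity properties for every $s\in\mathbb S$. Hence

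$$
(s,s')\mapsto\int\min\{\bar\phi(s,\cdot),\bar\phi(s',\cdot)\}
$$

is positive and lower semicontinuous on the compact set $\mathbb S^2$. It is therefore at least some $c>0$. The seven-step kernel of $\Theta_k$ thus contracts total variation by the factor $1-c$. This proves the first two assertions.

**Step 3: the function $\psi$.** Let $\ell_k(s)=\mathbb E_s\log(\|S_{k+1}\|/\|S_k\|)$. Step 2 gives $|\ell_k+\lambda|\le C\kappa^k$. Put $\psi=\sum_{k\ge0}(\ell_k+\lambda)$. The Markov property gives $\mathbb E_s\Delta=0$.

For $0<p<a/2$ and $t,t'>0$,

$$
|\log t-\log t'|\le p^{-1}|t-t'|^p\,\big(t^{-p}+(t')^{-p}\big).
$$

Apply this to two chains with common noise, and use (3) and the Cauchy–Schwarz inequality. We obtain

$$
|\ell_k(s)-\ell_k(s')|\le\min\{C\kappa^k,\ C^{k+1}\|s-s'\|^p\}.
$$

A geometric mean with small weight on the second bound is summable in $k$. So $\psi$ is Hölder on $\mathbb S$, and it has a Hölder extension to the whole unit sphere. Continuity of $\tau$ follows from (3) and uniform integrability.

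If $\varsigma=0$, then $V(S_5)=V(S_0)-5\lambda$ almost surely under $\mathbb P_\pi$. Thus $\|S_5\|$ would be bounded, contradicting Lemma 3. ∎

We now transfer these properties to the algorithm. For $n\ge j$, let $E_{j,n}\in\mathcal F_n$ be the event that $K_0,\dots,K_n$ are finite and

$$
\|s_i\|\le e^{-\sqrt i}\quad(j\le i\le n),\qquad r_i\ge\|s_{i-4}\|^{1+\gamma/2}\quad(j+4\le i\le n).
$$

The events $E_j=\bigcap_{n\ge j}E_{j,n}$ increase with $j$. We always take $j$ large.

**Lemma 5.** *Up to a null set, $\mathcal E\subset\bigcup_jE_j$. Almost surely on $E_j$, each of $\log\|x_n\|$, $\log r_n$ and $\log\|s_{n+1}\|$ equals $\log\|s_n\|+O(\log n)$.*

*Proof.* Let $t=\|s_n\|$ be positive and small. Lemmas 1 and 3 give, for $t^{\gamma/2}\le\varepsilon\le1$,

$$
\mathbb P_n\{m(s_{n+4})\le\varepsilon t\}+\mathbb P_n\{\|s_{n+1}\|\le\varepsilon t\}\le C\varepsilon^a+Ct^\gamma/\varepsilon\le C\varepsilon^a . \tag{6}
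$$

Also $\mathbb P_n\{\|s_{n+1}\|>nt\}\le C/n^2$. Take $\varepsilon=n^{-2/a}$ and apply the Borel–Cantelli lemma. Almost surely, all large $n$ with $0<\|s_n\|\le e^{-\sqrt n}$ satisfy

$$
m(s_{n+4})\ge n^{-2/a}\|s_n\|,\qquad n^{-2/a}\|s_n\|\le\|s_{n+1}\|\le n\|s_n\| .
$$

On $\mathcal E$, the states are nonzero and converge linearly, by (4) or the formula of Rule P. Both claims follow. ∎

**Lemma 6.** *There is a martingale $M_n$ whose increments have uniformly bounded conditional fourth moments, such that*

$$
\log\|s_n\|=-\lambda n+M_n+O(1)\quad\text{almost surely on }E_j .
$$

*Its predictable quadratic variation satisfies $\langle M\rangle_n/n\to\varsigma^2\mathbf 1_{E_j}$ almost surely.*

*Proof.* For $n\ge j$, let $\Delta_n=V(s_{n+1})-V(s_n)+\lambda$ on $E_{j,n}\cap\{\|s_{n+1}\|\ge\|s_n\|^2\}$, and let $\Delta_n=0$ elsewhere. Put

$$
M_n=\sum_{i=j}^{n-1}(\Delta_i-\mathbb E_i\Delta_i).
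$$

On $E_{j,n}$, write $t=\|s_n\|$ and $\vartheta_n=s_n/t$. Couple $s_{n+1}/t$ with one tangent step from $\vartheta_n$. Outside an event of conditional probability at most $Ct^c$,

$$
\|s_{n+1}/t-S_1\|\le t^{\gamma/2},\qquad \|S_1\|\ge t^{\gamma/4},
$$

and then $|\Delta_n-\Delta|\le Ct^c$. The truncation and Lemma 1 give $\mathbb E_n\Delta_n^8\le C\log^8(1/t)$. By the Cauchy–Schwarz inequality, $\mathbb E_n|\Delta_n-\Delta|^4\le Ct^c$ with a smaller $c$.

Hence $\sum_n|\mathbb E_n\Delta_n|<\infty$ and $\mathbb E_n\Delta_n^4\le C$. On $E_j$ we also have $\mathbb E_n\Delta_n^2=\tau(\vartheta_n)+o(1)$. By Lemma 5 the truncation is eventually inactive on $E_j$, so telescoping proves the first claim.

Let $P$ be the transition operator of $\Theta_k$. For Lipschitz $\varphi$, the function $P\varphi$ is continuous. The same coupling gives $\mathbb E_n\varphi(\vartheta_{n+1})-P\varphi(\vartheta_n)\to0$ on $E_j$, where the direction of the zero state is chosen arbitrarily. By the martingale strong law,

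$$
\frac1n\sum_{i=j}^{n}(\varphi-P\varphi)(\vartheta_i)\to0\quad\text{almost surely on }E_j .
$$

Apply this to a countable dense family of functions. Every limit point of the empirical laws of the $\vartheta_i$ is then invariant, and so equals $\pi$. Since $\mathbb S$ is compact and $\tau$ is continuous, $\langle M\rangle_n/n\to\varsigma^2$ on $E_j$. Outside $E_j$, the martingale is eventually constant. ∎

**Lemma 7.** *Suppose $\lambda>0$. There is $k$ such that every sufficiently small $p>0$ has the following property. For some $\kappa<1$ and $t_0>0$,*

$$
\sup_{s\in\mathbb S}\mathbb E_s\|S_k\|^p\le\kappa,\qquad \mathbb E_n\|s_{n+k}\|^p\le\kappa\|s_n\|^p\quad\text{when }\|s_n\|\le t_0 .
$$

*Proof.* Lemma 4 gives $\mathbb E_s\log\|S_k\|\le C-\lambda k$. Choose $k$ so that this is at most $-1$. The variable $\log\|S_k\|$ has uniformly exponential tails, so

$$
\mathbb E_s\|S_k\|^p\le1-p+C_kp^2\le1-p/2
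$$

for small $p$. Lemma 1 and subadditivity of $t\mapsto t^p$ now give $\mathbb E_n\|s_{n+k}\|^p\le(1-p/2+C\|s_n\|^{\gamma p})\|s_n\|^p$. ∎

### A.2. Proof of Proposition 1

Smoothness, strong convexity and the inclusion $\hat G_n-\hat\nabla f(y_n)\in\partial h(x_{n+1})$ give, for every $z$,

$$
F(x_{n+1})\le F(z)+\langle\hat G_n,y_n-z\rangle-\frac\mu2\|y_n-z\|^2-\frac{3\alpha}4\|\hat G_n\|^2+\langle w_n,z-x_{n+1}\rangle. \tag{7}
$$

Put $z_n=y_n+(y_n-x_n)/q$. Then $z_{n+1}=(1-q)z_n+qy_n-(\alpha/q)\hat G_n$. Expanding the square and using convexity,

$$
\frac\mu2\|z_{n+1}\|^2\le\frac{(1-q)\mu}2\|z_n\|^2+\frac{q\mu}2\|y_n\|^2-\langle\hat G_n,y_n-(1-q)x_n\rangle+\frac\alpha2\|\hat G_n\|^2 .
$$

Add (7) at $z=x_n$ with weight $1-q$, and at $z=0$ with weight $q$. Recall that $\mathbb E_nw_n=0$ and $\|\hat G_n-G_\alpha(y_n)\|\le\|w_n\|$. For $\mathcal L_n=F(x_n)-F(0)+\frac\mu2\|z_n\|^2$, we obtain

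$$
\mathbb E_n\mathcal L_{n+1}\le(1-q)\mathcal L_n-\frac\alpha4\mathbb E_n\|\hat G_n\|^2+\alpha\mathbb E_n\|w_n\|^2 .
$$

Under Rule E,

$$
\mathbb E_n\|w_n\|^2\le\eta^2\|G_\alpha(y_n)\|^2,\qquad \mathbb E_n\|\hat G_n\|^2\ge(1-\eta)^2\|G_\alpha(y_n)\|^2 .
$$

So $\mathcal L_n$ contracts in mean by the factor $1-q$ when $\eta\le1/3$. Under Rule P we add the tolerance to the potential, as Jastrzębski (2026) does. Since $\mathbb E_n\|w_n\|^2\le\sigma^2r_n^2$, the quantity $\mathcal L_n+\alpha b^2r_n^2/4$ contracts by the same factor. Strong convexity gives the mean-square bound, and the Borel–Cantelli lemma gives linear convergence. ∎

### A.3. Proof of Theorem 1

(i) Lemmas 5 and 6 and the martingale strong law show that $n^{-1}\log\|x_n\|$ and $n^{-1}\log r_n$ tend to $-\lambda$ on $\mathcal E$. Thus $\mathbb P(\mathcal E)>0$ forces $\lambda>0$. Summing $K_i=\lceil r_i^{-2}\rceil$ gives the limit for $\Gamma_n$.

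Conversely, let $\lambda>0$, and take $k,p,t_0$ from Lemma 7. Let $T$ be the first multiple of $k$ at which $\|s_T\|>t_0$. Lemmas 1 and 7 give

$$
\mathbb E\big[\|s_n\|^p\mathbf 1\{T\ge n\}\big]\le C\kappa^n\|s_0\|^p .
$$

Hence $\mathbb P\{T<\infty\}\le C(\|s_0\|/t_0)^p$, and almost every run with $T=\infty$ converges linearly.

(ii) The polar cone $\mathcal K^\circ$ has nonempty interior. Firm nonexpansiveness gives $\|D(u)\|^2\le\langle D(u),u\rangle$, so $D$ vanishes on $\mathcal K^\circ$.

Start the tangent chain in $\mathcal S$. If $R_0=0$, then $X_1=0$. Otherwise $U_0/R_0$ is normal, with bounded mean and covariance $\alpha^2\Sigma$. In both cases $\mathbb P_s\{X_1=0\}\ge c$. Consequently $\mathbb P_s\{S_2=0\}\ge c^2$.

Fix $M>0$ and put $\zeta_n=\log\max\{\|s_{n+2}\|/\|s_n\|,e^{-M}\}$, with $\zeta_n=-M$ at the absorbing state $s_n=0$. By Lemma 1, $\mathbb E_n\zeta_n^2$ is bounded. Moreover, when $\|s_n\|$ is small enough,

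$$
\mathbb E_n\zeta_n\le C-c^2M/2,
$$

with $C$ independent of $M$. Apply the martingale strong law along even and odd times. On $\{x_n\to0\}$ it gives $\limsup_n n^{-1}\log\|s_n\|\le(C-c^2M/2)/2$. Let $M\to\infty$. ∎

## Appendix B. Proofs in Section 4

Here $\lambda>0$. Put $W_n=\sqrt{\Gamma_n}\,x_n$.

### B.1. Auxiliary Lemma

**Lemma 8.** *We have $0<\|W\|<\infty$ almost surely. For every bounded Lipschitz function $\varphi$,*

$$
\mathbb E[\varphi(W_n)\mid\mathcal E]\to\mathbb E\varphi(W),\qquad
\frac1n\sum_{i=1}^n\varphi(W_i)\to\mathbb E\varphi(W)\quad\text{in }\mathbb P_{\mathcal E}\text{-probability}.
$$

*Proof.* Take $p<a/2$ as in Lemma 7. Lemmas 3 and 7 and stationarity give $\mathbb E(\|S_0\|/R_{-i})^p\le C\kappa^i$. So $W$ is finite. It is nonzero by Lemma 3.

By Lemma 5, it suffices to prove the two limits with $\mathcal E$ replaced by $B=\mathcal E\cap E_j$, for large $j$. Define the truncations

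$$
W_{n,k}=\Big(\sum_{i=1}^kr_{n-i}^{-2}\Big)^{1/2}x_n,\qquad W^{(k)}=\Big(\sum_{i=1}^kR_{-i}^{-2}\Big)^{1/2}X_0,
$$

with $W_{n,k}=0$ if one of these $r_{n-i}$ vanishes. Then $W^{(k)}\to W$ almost surely.

**Step 1: old batches are negligible.** For $j+4\le i\le n$, iterating Lemma 7 gives

$$
\mathbb E_i\big[\|s_n\|^p\mathbf 1_{E_{j,n}}\big]\le C\kappa^{n-i}\|s_i\|^p\mathbf 1_{E_{j,i}} .
$$

On $E_{j,i}$ we have $r_i/\|s_{i-4}\|\ge\|s_{i-4}\|^{\gamma/2}$. Integrating (6) therefore bounds the conditional mean of $(\|s_{i-4}\|/r_i)^{2p}\mathbf 1_{E_{j,i}}$ by a constant. Lemma 1 and the Cauchy–Schwarz inequality then give $\mathbb E[(\|s_i\|/r_i)^p\mathbf 1_{E_{j,i}}]\le C$. Hence

$$
\mathbb E\big[(\|s_n\|/r_i)^p\mathbf 1_B\big]\le C\kappa^{n-i}.
$$

On $B$, for large $n$,

$$
\|W_n-W_{n,k}\|\le(\Gamma_{j+4}+n)^{1/2}e^{-\sqrt n}+\sum_{i=j+4}^{n-k-1}\frac{\|s_n\|}{r_i}.
$$

The last sum has $p$th moment at most $C\kappa^k$ on $B$. Therefore

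$$
\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb E\big[|\varphi(W_n)-\varphi(W_{n,k})|\mathbf 1_B\big]=0. \tag{8}
$$

**Step 2: recent batches are nearly stationary.** Fix $k$ and $l\ge k+4$. The vector $W_{n,k}$ is unchanged when the whole path is rescaled. Divide the path by $\|s_{n-l}\|$ and couple it with a tangent chain for $l$ steps.

By Lemma 3, $R_4,\dots,R_l$ are bounded away from zero in probability, uniformly in the starting direction. By (3), the tangent path is uniformly bounded in probability. So Lemma 1 allows us to replace $W_{n,k}$ by its tangent version. Applying Lemma 4 at time $l-k$ gives, uniformly on $E_{j,n-l}$,

$$
\big|\mathbb E_{n-l}\varphi(W_{n,k})-\mathbb E\varphi(W^{(k)})\big|\le C\kappa^{l-k}+o(1)\qquad(n\to\infty). \tag{9}
$$

**Step 3: conclusion.** The martingale $\mathbb P_{n-l}(B)$ tends to $\mathbf 1_B$ in $L^1$ and vanishes outside $E_{j,n-l}$. Thus (9) gives

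$$
\limsup_n\big|\mathbb E[\varphi(W_{n,k})\mathbf 1_B]-\mathbb P(B)\,\mathbb E\varphi(W^{(k)})\big|\le C\kappa^{l-k}.
$$

Let $l\to\infty$, then $k\to\infty$, and use (8). This proves the first limit.

For the second, the variables $\varphi(W_{i,k})-\mathbb E_{i-l}\varphi(W_{i,k})$ are bounded and centered, and they are uncorrelated at lags of at least $l$. Their averages tend to zero in $L^2$. Averaging (8) and (9) over $i$ and taking the same limits completes the proof. ∎

### B.2. Proofs of Theorem 2 and Corollary 1

We use the following form of the stable martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1). Suppose that a martingale has increments with uniformly bounded conditional fourth moments, and that $\langle M\rangle_n/n$ converges in probability to a finite random variable. If this limit equals $\varsigma^2$ on an event $B$ of positive probability, then $M_n/\sqrt n\Rightarrow\mathrm{Normal}(0,\varsigma^2)$ under $\mathbb P(\,\cdot\mid B)$.

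Apply this to Lemma 6 with $B=\mathcal E\cap E_j$. Use Lemma 5 to replace $\|s_n\|$ by $\|x_n\|$, and let $j\to\infty$. Since $\varsigma>0$ by Lemma 4, Theorem 2 follows.

The event in Corollary 1(i) confines the statistic of Theorem 2 to a deterministic interval of length $\log(M/\varepsilon)/\sqrt n$. The distribution functions of that statistic converge uniformly to a continuous limit. So the probability tends to zero.

In part (ii), the sequence $\rho^{-n/2}\|x_n\|$ is bounded in $\mathbb P_{\mathcal E}$-probability. If $2\lambda\le\log(1/\rho)$, Theorem 2 shows that it exceeds $e^{\sqrt n}$ with probability bounded away from zero. This is a contradiction. The almost sure limit now follows from Theorem 1. ∎

### B.3. Proof of Theorem 3

Lemma 8 gives the convergence. It remains to determine the moments.

**Step 1: the zero of $\Lambda$.** On $[0,\infty)$, the function $\Lambda$ is convex and $\Lambda(0)=0$. It is finite by (3) and Jensen's inequality. It is negative for small $p>0$ by Lemma 7. Lemma 3 gives $\mathbb E_\pi\|S_{5k}\|^p\ge(c2^p)^k$, so $\Lambda$ is positive for large $p$. Thus it has a unique positive zero $p^\star$, is negative on $(0,p^\star)$, and is positive beyond $p^\star$. Lemma 3 also gives $p_0\ge a$.

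**Step 2: infinite moments.** For $k\ge0$ we have $\|W\|\ge\|X_0\|/R_{-k-4}$. Lemma 3 gives $\mathbb E_s\|X_4\|^p\ge c_p\|s\|^p$. By stationarity,

$$
\mathbb E\|W\|^p\ge c_p\,\mathbb E_\pi\big[\|S_k\|^pR_0^{-p}\big]. \tag{10}
$$

Since $R_0\le1$, the right side is unbounded in $k$ when $p>p^\star$. For $k=0$, it is infinite whenever $\mathbb E_\pi R_0^{-p}=\infty$.

**Step 3: finite moments.** Let $0<p<\min\{p^\star,p_0\}$. We have $\|W\|\le\sum_{k\ge1}\|S_0\|/R_{-k}$. By Minkowski's inequality, or subadditivity if $p<1$, it suffices to show that $\mathbb E_\pi[\|S_k\|^pR_0^{-p}]$ decays geometrically.

Under Rule P, $R_2\ge\omega\max_{k\le2}R_k$. By (3) and (5), the ratio $\|S_2\|/R_2$ has moments of all orders. Stationarity gives $p_0=\infty$. For $p'\in(p,p^\star)$, Hölder's inequality bounds the required expectation by $C(\mathbb E_\pi\|S_k\|^{p'})^{p/p'}$, which decays geometrically.

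Under Rule E, the functions $\bar\phi(s,\cdot)$ in Lemma 4 are probability densities that are lower semicontinuous in $s$. Dominated convergence applied to $(\bar\phi(s,\cdot)-\bar\phi(s',\cdot))_+$ shows that they are continuous in $L^1$. Consider the positive operator

$$
\mathcal T\varphi(s)=\mathbb E_s\big[\|S_7\|^p\varphi(\Theta_7)\big]
$$

on $C(\mathbb S)$. The Cauchy–Schwarz inequality gives

$$
|\mathcal T\varphi(s)-\mathcal T\varphi(s')|\le C\|\varphi\|_\infty\|\bar\phi(s,\cdot)-\bar\phi(s',\cdot)\|_1^{1/2}.
$$

So $\mathcal T$ is compact. Its spectral radius $\chi$ is at least $\inf\mathcal T1>0$.

The theorem of Krein and Rutman (1948) states that a compact positive operator on $C(\mathbb S)$ with positive spectral radius has a nonzero, nonnegative eigenfunction for that radius. Because every $\bar\phi(s,\cdot)$ is positive almost everywhere, this eigenfunction is strictly positive. Hence

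$$
c\chi^k\le\mathbb E_s\|S_{7k}\|^p\le C\chi^k\qquad(s\in\mathbb S).
$$

Integrating against $\pi$ gives $\chi\le e^{7\Lambda(p)}<1$. Conditioning on $S_0$ and using (3) now yields $\mathbb E_\pi[\|S_k\|^pR_0^{-p}]\le C\chi^{k/7}\mathbb E_\pi R_0^{-p}$.

**Step 4: the value of $p_0$ under Rule E.** Under $\pi$ we have $R_0=\varrho(Y_0)$. If $\beta=0$, then $X_0=Y_0$, so $R_0\ge c$ and $p_0=\infty$.

Let $\beta>0$, and let $D$ be linear with rank $d_0$. Under $\pi$, the vector $X_0$ is nonzero and lies in the range of $D$. Given $S_0$, the vector $X_1$ has a positive normal density on this range. Its mean has norm at most $CR_0$, so its density at $z$ is at most

$$
CR_0^{-d_0}e^{-c\|z\|^2/R_0^2}\le C\|z\|^{-d_0}.
$$

For small $\varepsilon$, the set of values of $X_1$ for which $R_1\le\varepsilon\|S_1\|$ lies between two balls centered at $\beta X_0/(1+\beta)$, with radii $c\varepsilon\|X_0\|$ and $C\varepsilon\|X_0\|$. Therefore

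$$
c\varepsilon^{d_0}\le\mathbb P_\pi\{R_0\le\varepsilon\}\le C\varepsilon^{d_0}.
$$

The upper bound uses the density estimate and stationarity. For the lower bound, restrict to an event of positive probability on which $R_0$ and $\|X_0\|$ are bounded below. Thus $p_0=d_0$ and $\mathbb E_\pi R_0^{-d_0}=\infty$. By (10), $\mathbb E\|W\|^{d_0}=\infty$. ∎

### B.4. Proof of Theorem 4

The distribution function $J$ of $\|W\|_\circ$ is continuous. To see this, rescale the stationary path so that $\|S_{-1}\|=1$, and condition on it up to time $-1$. Then $W$ is a fixed positive multiple of $D(U)$, where $U$ is a nondegenerate normal vector. For $t>0$, the set $\{u:\|D(u)\|_\circ=t\}$ meets each ray at most once and is null. For $t=0$ it is null by Lemma 2.

For each $\varepsilon\in(0,1)$, Theorem 1 gives

$$
\max_{i\le(1-\varepsilon)n}\sqrt{\Gamma_i}\,\|x_n\|_\circ=e^{-\varepsilon\lambda n+o(n)}\to0\quad\text{almost surely on }\mathcal E .
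$$

So the empirical laws of $\sqrt{\Gamma_i}\|x_i-x_n\|_\circ$ and of $\|W_i\|_\circ$ have the same weak limit. By Lemma 8, their distribution functions converge to $J$ at every point, in $\mathbb P_{\mathcal E}$-probability.

For small $\varepsilon>0$, choose $c_\pm$ with $J(c_\pm)=1-\delta\pm\varepsilon$. Then $c_-\le\hat c_n\le c_+$ with probability tending to one. By Theorem 3, every limit point of $\mathbb P_{\mathcal E}\{\|W_n\|_\circ\le\hat c_n\}$ lies within $\varepsilon$ of $1-\delta$. Let $\varepsilon\to0$. ∎

## References

Auger A, Hansen N (2016) Linear convergence of comparison-based step-size adaptive randomized search via stability of Markov chains. *SIAM J. Optim.* 26(3):1589–1624.

Bollapragada R, Byrd R, Nocedal J (2018) Adaptive sampling strategies for stochastic optimization. *SIAM J. Optim.* 28(4):3312–3343.

Bolte J, Daniilidis A, Lewis A (2009) Tame functions are semismooth. *Math. Programming* 117:5–19.

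Brosamler GA (1988) An almost everywhere central limit theorem. *Math. Proc. Cambridge Philos. Soc.* 104:561–574.

Byrd RH, Chin GM, Nocedal J, Wu Y (2012) Sample size selection in optimization methods for machine learning. *Math. Programming* 134:127–155.

Friedlander MP, Schmidt M (2012) Hybrid deterministic-stochastic methods for data fitting. *SIAM J. Sci. Comput.* 34(3):A1380–A1405.

Furstenberg H (1963) Noncommuting random products. *Trans. Amer. Math. Soc.* 108:377–428.

Gürbüzbalaban M, Şimşekli U, Zhu L (2021) The heavy-tail phenomenon in SGD. *Proc. 38th Internat. Conf. Machine Learning*.

Hall P, Heyde CC (1980) *Martingale Limit Theory and Its Application* (Academic Press).

Hashemi FS, Ghosh S, Pasupathy R (2014) On adaptive sampling rules for stochastic recursions. *Proc. 2014 Winter Simulation Conf.*

Jastrzębski B (2026) A stochastic gradient method with self-piloted sample sizes. arXiv:2612.28818.

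Ji Y, Lan G (2026) Stochastic auto-conditioned fast gradient methods with optimal rates. arXiv:2604.06525.

Kesten H (1973) Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131:207–248.

Krein MG, Rutman MA (1948) Linear operators leaving invariant a cone in a Banach space. *Uspekhi Mat. Nauk* 3(1):3–95.

Le Page É (1982) Théorèmes limites pour les produits de matrices aléatoires. *Probability Measures on Groups*, Lecture Notes in Math. 928 (Springer), 258–303.

Lei J, Shanbhag UV (2024) Variance-reduced accelerated first-order methods: Central limit theorems and confidence statements. *Math. Oper. Res.*; arXiv:2006.07769.

Nesterov Y (2013) Gradient methods for minimizing composite functions. *Math. Programming* 140:125–161.

Pasupathy R, Glynn P, Ghosh S, Hashemi FS (2018) On sampling rates in simulation-based recursions. *SIAM J. Optim.* 28(1):45–73.

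Politis DN, Romano JP (1994) Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* 22(4):2031–2050.

Touré C, Auger A, Hansen N (2023) Global linear convergence of evolution strategies with recombination on scaling-invariant functions. *J. Global Optim.* 86:163–203.

Villani C (2009) *Optimal Transport: Old and New* (Springer).

Xie Y, Bollapragada R, Byrd R, Nocedal J (2024) Constrained and composite optimization via adaptive sampling methods. *IMA J. Numer. Anal.* 44(2):680–709.

Zhu D, Huang W, Chen C (2025) Boosting accelerated proximal gradient method with adaptive sampling for stochastic composite optimization. arXiv:2507.18277.
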